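# Signaling with Identical Tokens: The Best Constant in the Rose–Mian Capacity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the timing channel in which identical molecules ("tokens") reach a receiver after independent exponential first-passage times. Rose and Mian bounded its capacity per token at load $\rho$ by $\log(1/\rho+4)$. We find the smallest constant that can replace 4 at all loads. It is $c_*=1.7888\ldots$, defined by two explicit equations, and the capacity is $\log(1/\rho)+c_*\rho+o(\rho)$ as $\rho\to0$. If the transmitter sees the captures and meets its launch deadline on average, the best constant is $c_F=1.8498\ldots$, so feedback increases capacity at all sufficiently small loads. Both upper bounds come from a new inequality for the ordering entropy.

## I. Introduction

Rose and Mian [1], [2] developed an information theory for channels whose only signal is the release time of identical tokens (see also the survey [5]). For exponential first-passage, their bounds give the leading term $\log(1/\rho)$ of the capacity per token at low load, and leave the coefficient of the next term between $\log 2$ and $4$. Here we determine that coefficient and show that it can replace the 4 in their upper bound at every load. We do the same for the channel with feedback under a mean deadline. We first construct a test intensity for the captures, then use it to bound the ordering entropy and the mutual information. The analysis closes with signaling schemes that meet the bounds to order $\rho$ as $\rho\to0$. The main result is Theorem 8.

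## II. Brief Problem Description

A transmitter launches $M$ tokens at times $\mathbf T\in[0,\tau]^M$, where $\tau=M/\lambda$. Token $i$ is captured at $T_i+D_i$. The $D_i$ are independent and exponential with mean $1/\mu$, and the receiver sees only the sorted capture times $\vec{\mathbf S}$. We take $\mu=1$, so the load $\rho=\lambda/\mu$ equals $M/\tau$. The capacity in nats per token is

$$C_q(\rho)=\limsup_{M\to\infty}\frac1M\sup I(\vec{\mathbf S};\mathbf T).$$

With *feedback*, launches are decided causally from a message $W$ and the captures so far. As is customary for queues [3], the deadline is then imposed on average: $E[\max_i T_i]\le\tau$. We define $C_q^F(\rho)$ in the same way from $I(\vec{\mathbf S};W)$. Our upper bound without feedback also holds under this mean deadline, so the two capacities can be compared fairly.

| Symbol | Meaning |
|---|---|
| $X(t)$, $X_i$ | Tokens in flight at time $t$, and just before capture $i$ |
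| $H(\Omega\mid\vec{\mathbf S},\mathbf T)$ | Ordering entropy, where $\Omega$ matches captures to launches |
| $r(t)$, $r_i$ | Test intensity at time $t$, and just before capture $i$ |
| $\sigma$, $y$ | Mode of the test intensity, and age of that mode |
| $R_\sigma(y)$ | Remaining budget of a mode |
| $U_x^\sigma(y)$ | Potential with $x$ tokens in flight |

*TABLE I: Notation*

## III. Key Results from Earlier Work

The lower bound of [1] and the main theorem of [2] are

$$\log\frac1\rho+\frac{E[K\log K]}{\rho}\le C_q(\rho)\le\log\Big(\frac1\rho+4\Big),$$

with $K$ Poisson of mean $\rho$. The left side is $\log(1/\rho)+\rho\log2+O(\rho^2)$. Our proofs use neither bound. Low-density expansions of a related matching entropy, for Poisson inputs, appear in [12].

Following Sundaresan and Verdú [4], we view the captures as a point process. Given $\mathbf T$, or given $W$, its intensity is $X(t)$ and its density is

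$$\Big(\prod_{i=1}^M X_i\Big)\exp\Big(-\int_0^\infty X(t)\,dt\Big),\qquad E\int_0^\infty X(t)\,dt=M. \tag{1}$$

The product counts the matchings in which each capture follows its launch. These are equally likely [1], so

$$H(\Omega\mid\vec{\mathbf S},\mathbf T)=E\sum_i\log X_i .$$

We also use the duality identity of Topsøe [6]. If $p$ is the channel density, $P$ the output law and $Q$ a test law, then

$$I=E\log(p/Q)-D(P\|Q). \tag{2}$$

For finite-state channels, Huleihel et al. [7], [8] combine (2) with test laws that have an internal state, and certify the result by a Bellman equation. We follow that plan in continuous time. Part of our test law is a self-exciting process of Hawkes type [9].

Finally, integration by parts gives the following rule.

**(A)** If a finite signed measure gives nonnegative mass to every interval $[0,s]$, then every bounded, nonnegative, nonincreasing function has nonnegative integral against it.

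Integrals without limits are over $[0,\infty)$. Computed decimals are rounded values of elementary closed forms.

## IV. A Test Intensity for the Captures

### A. Preliminaries

For $m>b>0$, put $a=m+b$, $a_0=m-b$ and

$$\phi(y)=\log\frac{\cosh(y-m)}{\cosh b}\quad(0\le y\le a),\qquad \phi(y)=0\quad(y>a).$$

This function is continuous, convex on $[0,a]$, positive before $a_0$ and nonpositive afterward. It satisfies $|\phi'|\le1$. We choose $m,b$ so that

$$\int\phi(y)e^{y}dy=\int\phi(y)e^{-y}dy=\log2. \tag{3}$$

Let $\gamma=\arctan\sinh m+\arctan\sinh b$. Integration by parts turns (3) into

$$\gamma\cosh m-\sinh a-\log2=0,\qquad \gamma\sinh m-\cosh a+1-\log\frac{\cosh m}{\cosh b}=0 .$$

At $(m,b)=(2.2967,\,0.60084)$ the left sides are $-3.1\times10^{-5}$ and $-1.3\times10^{-5}$. The Jacobian there has rows $(1.443,-4.859)$ and $(0.693,-4.351)$. In the maximum norm, its inverse has norm below 3.2, and its Lipschitz constant within distance 0.01 is below 30. The Newton–Kantorovich theorem therefore gives a locally unique root within $10^{-7}$ of the first Newton iterate. We fix this root, $m=2.29672$, $b=0.60084$, and define

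$$c_*=\int(e^{\phi}-1)\,dy=\frac{\sinh m+\sinh b}{\cosh b}-a=1.78889. \tag{4}$$

Condition (3) comes from the case of two tokens. If they are launched $u$ apart, their ordering entropy is $e^{-u}\log2$, and the gap between their captures has density $p_u(y)=\frac12(e^{-|y-u|}+e^{-y-u})$. By (3),

$$\int p_u(y)\phi(y)\,dy=e^{-u}\log2\qquad\text{for }u=0\text{ and for }u\ge a. \tag{5}$$

For feedback, let $a_F=1.46119$ be the positive root of $a_F-1+e^{-a_F}=\log2$, and define

$$c_F=e^{a_F}-1-a_F=1.84988. \tag{6}$$

Below we write $c=c_*$ and set

$$\Delta=c-3+\log4=0.17518,\qquad \eta=\tfrac34-\log2=0.05685,\qquad \theta(v)=0.43v-0.1v^2 .$$

Let $v_\circ=0.137$ be the smaller root of $\theta(v)=\eta$.

### B. Modes and Transitions

Each capture selects a *mode* $\sigma$. Until the next capture, $r(t)=r_\sigma(y)$, where the age $y$ is the time since that selection. The modes are the *pair mode* $*$, with $r_*=e^\phi$, and the *levels* $v\ge0$. With $y_v=\frac12\log(1+v)$, level $v$ has

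$$r_v(y)=\begin{cases}1+2c(1+v)e^{-2y},&y<y_v,\\ \max\{1,\,4e^{-(y-y_v)}\},&y\ge y_v.\end{cases}$$

The remaining *budget* is $R_\sigma(y)=\int_y^\infty(r_\sigma-1)$. Thus $R_*(0)=c$ and $R_v(0)=c-\Delta+cv$. On $[0,a]$,

$$R_*(y)=\frac{\sinh b+\sinh(m-y)}{\cosh b}-(a-y).$$

This falls to $R_*(a_0)=-0.1264>-\Delta$ and then rises to zero. The level whose initial budget is $R_\sigma(y)+c$ is

$$w_\sigma(y)=(R_\sigma(y)+\Delta)/c .$$

Note that $0<w_*<1.1$. A capture at age $y$ in mode $\sigma$ selects the next mode $\sigma'$ as follows.

1. If $\sigma=*$ and $y<a_0$, then $\sigma'$ is level $w_*(y)$.
2. If $\sigma=*$ and $y\ge a_0$, then $\sigma'=*$ with probability $1+R_*(y)/\Delta$, and $\sigma'$ is level 0 otherwise.
3. If $\sigma$ is a level, then $\sigma'$ is level $w_\sigma(y)$ when $w_\sigma(y)\ge v_\circ$, and $\sigma'=*$ otherwise.

Rule 2 uses fresh randomness, independent of the channel and its input. We start in level 0 at age $\log4$, where $r=1$ and $R=0$. In every mode, the probability that $\sigma'=*$ is nondecreasing in $y$.

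In the *feedback version*, $*$ is replaced by a mode $F$ with $r_F(y)=\exp((a_F-y)^+)$. Its transitions are those of level 0. We have $R_F(0)=c_F>c$ and $R_F\ge R_0$.

The budget starts at zero, has derivative $1-r(t)$ between captures, and is positive just after the last capture. Each capture raises it by at most $c_*$ in conditional mean, or by at most $c_F$ in the feedback version. This gives our first theorem.

**Theorem 1: The Mean Excess of the Test Intensity.** *For any strategy that launches $M$ tokens,*

$$E\int_0^{\vec S_M}(r(t)-1)\,dt\le c_*M .$$

*For the feedback version the same holds with $c_F$.*

**Proof:** Add up the changes of the budget described above. ∎

## V. Ordering Entropy, $H(\Omega\mid\vec{\mathbf S},\mathbf T)$

We now show that $E\sum\log X_i\le E\sum\log r_i$. We define a potential and examine its behavior at captures and at launches.

### A. The Potential

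Set $\beta=0.1434$ and $\kappa=0.285$ exactly. For integers $x\ge1$ define $A_x(0)=0$ and

$$A_x'(v)=\log\Big(1+\frac{x}{v+5/2}\Big)-\beta+\frac{\kappa}{v+1}.$$

This derivative decreases in $v$ and increases in $x$. For $x\ge2$ let $J_x(v)=\int_0^v(A_x')^+$. Let $J_1=\theta$ on $[0,1]$, and $J_1(v)=\theta(1)+\int_1^v(A_1')^+$ for $v>1$. Each $J_x$ is nondecreasing. Since $A_2'(1)>0.43$, $A_1'(1.1)>0.23$ and $A_1(1)=0.3439$,

$$J_1\le J_2\le\cdots,\qquad J_1\ge\theta\ \text{ on }[0,1.1],\qquad J_1\ge A_1-0.02\ \text{ on }[1,\infty). \tag{7}$$

Put $V_x(v)=J_x(v)-\eta$ for levels when $x\ge1$. Put $V_0=0$ for all modes, and $V_x(*)=V_x(F)=0$ for all $x$. With

$$\mathcal P_xf(y)=\int xe^{-xs}f(y+s)\,ds,$$

define $U_0^\sigma=0$ and, for $x\ge1$,

$$\chi_x^\sigma(y)=\log r_\sigma(y)+E[V_{x-1}(\sigma')\mid\sigma,y],\qquad U_x^\sigma=\mathcal P_x\chi_x^\sigma .$$

Then, almost everywhere,

$$\partial_yU_x^\sigma=x(U_x^\sigma-\chi_x^\sigma). \tag{8}$$

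We need five integrals against $\omega(y)=e^y-e^{-2y}$.

| $\int\phi\,\omega$ | $\int_0^{a_0}\omega$ | $\int_0^{a_0}w_*\omega$ | $\int_0^{a_0}w_*^2\,\omega$ | $\int_{a_0}^aR_*\omega$ |
|---|---|---|---|---|
| 0.1989 | 3.9683 | 0.5903 | 0.2138 | −0.6124 |

*TABLE II: Five elementary integrals*

The last four integrands are sums of polynomials times exponentials. The first value follows from (3) and

$$\mathcal P_2\phi(0)=\phi(0)-\frac{1-e^{-2a}}2+e^{-2m}\log\frac{1+e^{2m}}{1+e^{-2b}}=0.9885 .$$

### B. The Potential at a Capture

**Theorem 2: The Initial Potential of a Mode.** *For every mode $\sigma$ and every integer $x\ge0$,*

$$U_x^\sigma(0)\ge\log(x+1)+V_x(\sigma).$$

**Proof:** The case $x=0$ is trivial.

**Step 1: Level 0 and the pair mode.** We have $\mathcal P_x\log r_0(0)=\log4-(1-4^{-x})/x$. Together with (3), this gives equality for $x=1$ in both modes.

For $x\ge2$ we use

$$w_*(y)\ge w_0(y)\ge e^{-2y}>v_\circ\qquad(0\le y\le0.89). \tag{9}$$

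For the first inequality, $\phi(y)\ge\phi(0)-y>\log4-y$. So $R_*-R_0$ decreases on this interval, and its value at 0.89 is $0.0016$. For the second, put $u=e^{-y}$. Then

$$c\,(w_0(y)-e^{-2y})=c(1-u^2)-4(1-u)-\log u .$$

On $[0.41,1]$ this rises and then falls, with end values $0.0198$ and $0$. This proves (9).

Let $K_x^\sigma=\int xe^{-xy}\big(\eta+E[V_{x-1}(\sigma')\mid\sigma,y]\big)dy$. Its integrand is nonnegative, so (9) gives

$$K_x^\sigma\ge\int_0^{0.89}xe^{-xy}J_{x-1}(e^{-2y})\,dy,\qquad\sigma\in\{0,*\}. \tag{10}$$

We must show that the two numbers

$$\mathcal P_x\log r_0(0)+K_x^0\qquad\text{and}\qquad\mathcal P_x\phi(0)-\eta+K_x^* \tag{11}$$

are at least $\log(x+1)$.

For $x=2$, the integral in (10) exceeds $0.1757$. In level 0, rule 3 ensures $V_1(\sigma')\ge0$, so the range $y>0.89$ adds at least $\eta e^{-1.78}>0.0095$. The numbers in (11) therefore exceed $1.102$ and $1.107$, whereas $\log3<1.099$.

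For $x\ge3$, put $z=x+2$ and $\ell=\log(z/3)+0.054$. Jensen's inequality and $\kappa\log2-\beta>0.054$ give $J_{x-1}(1)\ge\ell$. Since $J_{x-1}$ is concave, (10) yields

$$K_x^\sigma\ge(1-2/z)\,\ell\,(1-e^{-0.89z})\ge(1-2/z)\,\ell-0.004 .$$

The last step holds because $(1-2/z)\ell e^{-0.89z}$ decreases for $z\ge5$ and is $0.00396$ at $z=5$. Also $\mathcal P_x\phi(0)\ge\phi(0)-1/x$, and $\phi(0)-\eta=1.3862>\log4-0.001$. It thus suffices to show that

$$f(z)=\Big(1-\frac2z\Big)\ell-\log\frac{z-1}4-\frac1{z-2}\ge0.005\qquad(z\ge5).$$

We have $f(5)=0.00556$ and

$$z^2f'(z)=2(\ell-1)-\frac z{z-1}+\frac{z^2}{(z-2)^2}\ge2(\ell-1)+\frac3{z-2}.$$

The right side is positive at $z=5$ and increases from there. This completes Step 1.

**Step 2: Higher levels, $x\ge2$.** Write $n=1+v$. At age $y<y_v$, level $v$ behaves as level $ne^{-2y}-1$ at age zero. Moreover $w_v(0)=n$. Hence (8) gives

$$\frac{2n}x\frac{d}{dv}U_x^v(0)+U_x^v(0)=\log(1+2cn)+V_{x-1}(n).$$

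By Step 1 and the integrating factor $n^{x/2}$, it suffices to prove, almost everywhere, that

$$\frac{2n}xJ_x'(v)+V_x(v)+\log(x+1)\le\log(1+2cn)+V_{x-1}(n). \tag{12}$$

Beyond the zero of $A_x'$, the left side is constant and the right side increases. Up to that zero, $J_x=A_x$. By (7), it is therefore enough to show that

$$\log\frac{1+2cn}{x+1}+A_{x-1}(v+1)-A_x(v)-\frac{2n}xA_x'(v)\ge0.02. \tag{13}$$

Direct integration gives

$$A_{x-1}(v+1)-A_x(v)=\int_{1/2}^{3/2}\log(x+1+u)\,du-\int_{3/2}^{5/2}\log(n+u)\,du-\beta+\kappa\log\frac{n+1}n .$$

The second integral is at most $\log(n+2)$. The first is at least $\log(x+1)+2\kappa/x$, because $x\int_{1/2}^{3/2}\log(1+\frac u{x+1})\,du$ increases in $x$ and equals $0.5701$ at $x=2$.

Next, $\beta>\log\frac95-\frac49$ implies $\log(1+u)-\beta\le5u/9$. Therefore

$$\frac{2n}xA_x'(v)\le\frac{10n}{9(n+3/2)}+\frac{2\kappa}x .$$

The terms in $x$ cancel, and the left side of (13) is at least

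$$G=\log\frac{1+2cn}{n+2}+\kappa\log\frac{n+1}n-\beta-\frac{10n}{9(n+3/2)} .$$

Put $\zeta=1/(n+3/2)\in(0,0.4]$ and $\alpha=\frac32-\frac1{2c}=1.2205$. Then

$$G=\log(2c)-\beta-\frac{10}9+\frac53\zeta+\log\frac{1-\alpha\zeta}{1+\zeta/2}+\kappa\log\frac{1-\zeta/2}{1-3\zeta/2}.$$

Since $(1-\alpha\zeta)/(1-3\zeta/2)\le1.28$,

$$(1-\alpha\zeta)^2\,\frac{d^2G}{d\zeta^2}\le-\alpha^2+\tfrac14+\tfrac94\kappa(1.28)^2<0 .$$

So $G$ is concave in $\zeta$. Its end values are $0.0202$ and $0.0323$, which proves (13).

**Step 3: Higher levels, $x=1$.** Again (12) suffices, now with $V_0=0$. For $v\le1$ its left side is at most $1.4963+0.89v-0.5v^2$. By $\log(1+u)\ge u-u^2/2$, its right side is at least $1.5212+0.7815v-0.3055v^2$. The difference of these quadratics has negative discriminant and is positive.

For $v>1$, the derivative of $nA_1'(v)$ is

$$\int_{3/2}^{5/2}\frac{u\,du}{(n+u)^2}-\beta\le\frac1{4n}-\beta<0 .$$

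Hence $2nJ_1'\le4A_1'(1)<1.01$, and the left side of (12) is at most $1.98+0.505\log(n/2)$. The right side is at least $2.09+0.87\log(n/2)$.

**Step 4: Mode $F$.** For $x=1$, equality is the definition of $a_F$. For $x\ge2$, mode $F$ has the transitions of level 0, so

$$U_x^F(0)-U_x^0(0)\ge(a_F-\log4)(1-4^{-x})>0.07>\eta .$$

Step 1 now gives the claim. ∎

### C. The Potential at a Launch

Call a function $f$ *front-loaded* if $\int_0^ze^yf(y)\,dy\ge0$ for all $z\ge0$.

**Theorem 3: The Effect of One More Token.** *Let $x\ge0$. If $\sigma$ is a level or $F$, then $U_{x+1}^\sigma\ge U_x^\sigma$ everywhere. In the pair mode, $U_{x+1}^*-U_x^*$ is front-loaded.*

**Proof:** For a level or $F$, rule 3 and (7) show that $\chi_x^\sigma(y)$ is nonnegative, nonincreasing in $y$ and nondecreasing in $x$. The first claim follows.

In the pair mode, $\chi_x^*=\phi+e_x$, where $e_1=0$ and, for $x\ge2$,

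$$e_x(y)=\begin{cases}J_{x-1}(w_*(y))-\eta,&y<a_0,\\ \eta R_*(y)/\Delta,&y\ge a_0.\end{cases}$$

**Step 1: $x=0$.** Let $\Phi=\mathcal P_1\phi=U_1^*$. The function $e^{-y}\Phi(y)=\int_y^\infty e^{-s}\phi(s)\,ds$ first decreases and then increases to zero. So $\Phi$ changes sign once, from positive to negative. By (3), $\int e^y\Phi=\int\phi\sinh y=0$. Hence $\Phi$ is front-loaded.

**Step 2: $x=1$.** From $\Phi'=\Phi-\phi$ we get $\Phi=\frac12\mathcal P_2(\phi+\Phi)$, and so

$$U_2^*-U_1^*=\mathcal P_2\big[e_2+\tfrac12(\phi-\Phi)\big].$$

For bounded $f$ of bounded support,

$$\int_0^ze^y\mathcal P_2f\,dy=\frac23\int f(s)\,\omega(s)\,\frac{e^{3\min(s,z)}-1}{e^{3s}-1}\,ds. \tag{14}$$

The fraction is nonincreasing in $s$. By (A), it suffices to show that

$$\Pi(s)+\int_0^se_2\,\omega\ge0\quad(0\le s\le a),\qquad\text{where }\ \Pi(s)=\frac12\int_0^s(\phi-\Phi)\,\omega. \tag{15}$$

Applying (14) to $\phi+\Phi$ with $z=\infty$ gives $\int(\phi+\Phi)\omega=0$. Hence $\Pi(a)=\int\phi\,\omega=0.1989$. As in Step 1, $\phi-\Phi=\mathcal P_1(-\phi')$ changes sign once, so $\Pi$ rises and then falls.

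For $y\le0.89$, convexity gives $\phi(y)-\phi(y+s)\ge\frac{\phi(y)}{a_0-y}\min(s,a_0-y)$. Consequently

$$\phi(y)-\Phi(y)\ge\frac{\phi(0.89)}{a_0-0.89}\big(1-e^{0.89-a_0}\big)>0.41 .$$

Since $\int_0^{0.89}\omega>1$, we get $\Pi(0.89)>\Pi(a)$. Thus $\Pi\ge0$ on $[0,a]$, and $\Pi>0.198$ on $[0.89,a]$.

By (9), $e_2$ is positive on $[0,0.89]$, and it changes sign only once. By (7) and Table II, up to rounding below $10^{-4}$,

$$\int e_2\,\omega\ge0.43(0.5903)-0.1(0.2138)-3.9683\,\eta-0.6124\,\frac\eta\Delta=-0.1919 .$$

So the partial integrals of $e_2\omega$ are nonnegative up to 0.89 and exceed $-0.193$ afterward. This proves (15).

**Step 3: $x\ge2$.** Here $\chi_{x+1}^*\ge\chi_x^*$, so it suffices to treat $(\mathcal P_{x+1}-\mathcal P_x)\chi_x^*$. Let

$$\Gamma_x(s)=\int_0^{s^+}e^{-(x+1)u}(1-e^{-u})\,du,\qquad k(s)=e^s\Gamma_1(s)=\tfrac16e^s-\tfrac12e^{-s}+\tfrac13e^{-2s}.$$

Writing $\chi_x^*$ as an integral of step functions gives

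$$\int_0^ze^y(\mathcal P_{x+1}-\mathcal P_x)\chi_x^*\,dy=\int\frac{\Gamma_x(s)}{\Gamma_1(s)}\Big(1-\frac{\Gamma_x(s-z)}{\Gamma_x(s)}\Big)k(s)\,(-d\chi_x^*)(s).$$

The first factor is nonincreasing because the ratio of the two integrands is. The second is nonincreasing because $\Gamma_x$, the integral of a log-concave function, is log-concave. By (A), we need only show that $\int_{(0,s]}k\,(-d\chi_x^*)\ge0$ for all $s$.

For $s<a_0$ this is clear, since $\chi_x^*$ decreases there. For $s\ge a_0$ we have $\phi\le0$ on $[s,\infty)$, and $k'\ge0$. Hence, using (3),

$$\int_0^sk\,(-d\phi)\ge\int\phi\,k'=\frac23\int\phi\,\omega>0.13 .$$

The function $e_x$ is nonincreasing before $a_0$, has $e_x(a_0-)\ge-\eta$, and is nondecreasing after $a_0$. Also $k(a_0)<0.83$, and $k'\le\omega/5$ on $[a_0,a]$. Therefore

$$\int_{(0,s]}k\,(-de_x)\ge-\eta k(a_0)+\frac\eta\Delta\int_{a_0}^aR_*k'>-0.09 .$$

The sum of the two contributions is positive. ∎

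### D. The Ordering Entropy Bound

**Theorem 4: An Upper Bound for the Ordering Entropy.** *For every fixed launch vector $\mathbf t$,*

$$H(\Omega\mid\vec{\mathbf S},\mathbf t)=E\sum_i\log X_i\le E\sum_i\log r_i .$$

*With the feedback version of $r$, the inequality between the two sums holds for every feedback strategy.*

**Proof:** Let $\sigma(t)$ and $y(t)$ be the current mode and age, and put

$$Z(t)=U_{X(t)}^{\sigma(t)}(y(t))+\sum_{\vec S_i\le t}\log\frac{r_i}{X_i}.$$

This process starts at zero and ends at $\sum_i\log(r_i/X_i)$. It is bounded for fixed $M$, because no level exceeds $M+1$.

With $x\ge1$ tokens in flight, captures occur at rate $x$. By Theorem 2, the mean jump of $Z$ at a capture is

$$\log\frac{r_\sigma(y)}x+E\,U_{x-1}^{\sigma'}(0)-U_x^\sigma(y)\ge\chi_x^\sigma(y)-U_x^\sigma(y).$$

By (8), $Z$ has nonnegative drift between launches.

A launch changes $Z$ by $U_{x+1}^\sigma(y)-U_x^\sigma(y)$, where simultaneous launches are taken one at a time. By Theorem 3, this is nonnegative unless $\sigma=*$. That settles the feedback version.

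Without feedback, consider a launch at a fixed time $t$. Condition on the number $j$ of earlier captures, which determines $x$. If $j=0$, the mode is a level. Otherwise, condition also on the first $j-1$ capture times and the modes they selected.

The time $s<t$ of capture $j$ then has density proportional to $n(s)e^{-s}$. Here $n(s)$ is zero before capture $j-1$, and afterward it is the number of launches before $s$ minus $j-1$. Indeed, $n(s)$ is the capture rate at $s$, and a capture at $s$ reduces $\int_0^tX$ by $t-s$.

Both $n(s)$ and the probability that this capture selects $*$ are nondecreasing in $s$. On the event $\sigma=*$, the age $y=t-s$ therefore has density $e^y\pi(y)$, with $\pi$ nonnegative and nonincreasing. By Theorem 3 and (A), the mean change of $Z$ at the launch is nonnegative. Hence the final value of $Z$ has nonnegative mean. ∎

## VI. Upper Bound for $I(\vec{\mathbf S};\mathbf T)$

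Condition on the randomness used in rule 2, which does not change the mutual information. For $\nu>0$, let $Q$ be the law of the first $M$ points of a process with intensity $\nu r(t)$. Its density is

$$\nu^M\Big(\prod_ir_i\Big)\exp\Big(-\nu\int_0^{\vec s_M}r(t)\,dt\Big).$$

Combining (1), (2), Theorem 1 and Theorem 4 gives

$$I(\vec{\mathbf S};\mathbf T)\le-M-M\log\nu+\nu\big(E\vec S_M+c_*M\big).$$

Moreover $E\vec S_M\le E\max_iT_i+E\max_iD_i\le\tau+1+\log M$. We obtain a bound for every block length.

**Theorem 5: An Upper Bound for Any Number of Tokens.** *Let first-passage be exponential, and let $E[\max_iT_i]\le M/\rho$. Without feedback,*

$$\frac1MI(\vec{\mathbf S};\mathbf T)\le\log\Big(\frac1\rho+c_*+\frac{1+\log M}M\Big).$$

*With feedback, the same bound holds for $I(\vec{\mathbf S};W)$ with $c_F$ in place of $c_*$.*

**Proof:** Take $1/\nu$ to be the argument of the logarithm. For feedback, use the feedback version of $r$. ∎

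## VII. Matching Lower Bounds at Low Load

### A. Without Feedback

Equation (5) suggests launching neighboring tokens either together or at least $a$ apart. Define a measure on launch distances by

$$\Lambda(du)=\frac{\sinh m}{\cosh b}\,\delta_0(du)+\tanh b\;\delta_a(du)+\mathbf 1_{\{u>a\}}\,du .$$

The signed measure $\Lambda(du)-du$ is supported on $[0,a]$ and has mass $c_*$. Direct integration gives $\int p_u(y)\Lambda(du)=r_*(y)$. By (5), $\int r_*\log r_*=\log2\int e^{-u}\Lambda(du)$, so

$$\log2\int e^{-u}\Lambda(du)-\int(r_*\log r_*-r_*+1)\,dy=c_* . \tag{16}$$

**Theorem 6: A Low-Load Lower Bound on $C_q$.** *As $\rho\to0$,*

$$C_q(\rho)\ge\log(1/\rho)+c_*\rho-o(\rho).$$

**Proof:** Fix $L>a+1$ and let $\epsilon$ be small. A Poisson process of intensity $\epsilon$ on $[0,L]$ gives the two-token configuration $(t,t+u)$ probability $e^{-\epsilon L}\epsilon^2\,dt\,du$. For $t\in[1,L-a]$, replace $du$ by $\Lambda(du)$, and remove the added mass from the empty configuration.

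Use independent copies of this input on the consecutive cells of length $L$ in $[0,\tau]$, where $\tau$ is a multiple of $L$. The number $N$ of tokens is random. Its mean is $\bar\rho\tau$, where $\bar\rho=\epsilon+O(\epsilon^2)$ is continuous in $\epsilon$.

Let $Q$ be the output law of the unmodified Poisson input. It is Poisson, with intensity at most $\epsilon$ and total mean $\epsilon\tau$. By (1), (2) and the inequality $\epsilon-\bar\rho(1+\log\epsilon)\ge-\bar\rho\log\bar\rho$,

$$I\ge-\tau\bar\rho\log\bar\rho+E\sum_i\log X_i-D(P\|Q). \tag{17}$$

The number of matchings is at least the product of the numbers for the separate cells. Keeping only two-token cells gives

$$E\sum_i\log X_i\ge\tau e^{-\epsilon L}\epsilon^2\Big(\log2\int e^{-u}\Lambda(du)-\delta_L\Big). \tag{18}$$

Here and below, $\delta_L$ denotes a quantity that depends only on $L$ and tends to zero as $L\to\infty$.

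The output is a superposition of independent cell outputs. By data processing, $D(P\|Q)$ is at most $\tau/L$ times the divergence for one cell. Write that divergence with the integrand $p\log(p/q)-p+q$. Only the empty and two-token configurations contribute, and it equals

$$O_L(\epsilon^4)+e^{-\epsilon L}\epsilon^2\iint_{s<s'}\Big(f\log\frac f{f_0}-f+f_0\Big)ds\,ds' .$$

Here $f$ and $f_0$ are the modified and unmodified two-capture densities, divided by $e^{-\epsilon L}\epsilon^2$.

These functions agree for $s<1$. For $s\ge1$, integration over the first launch time gives

$$|f-f_0|\le Be^{2\min(s,L)-s-s'}\le B'f_0,$$

with absolute constants $B,B'$. The integrand is at most $(f-f_0)^2/f_0$, and hence at most $BB'e^{-(s'-s)-2(s-L)^+}$. If $s/L\in(0,1)$ and $y=s'-s$ are fixed as $L\to\infty$, then $f_0\to1$ and $f\to r_*(y)$. Dominated convergence yields

$$D(P\|Q)\le\tau e^{-\epsilon L}\epsilon^2\Big(\int(r_*\log r_*-r_*+1)\,dy+\delta_L\Big)+\tau\,O_L(\epsilon^4).$$

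With (16)–(18), this gives, uniformly in $\tau$,

$$I/\tau\ge-\bar\rho\log\bar\rho+(c_*-\delta_L)\epsilon^2-O_L(\epsilon^3). \tag{19}$$

It remains to fix the number of tokens. Given small $\rho$, choose $\epsilon$ so that $\bar\rho=\rho+\rho^3$, and let $\tau\to\infty$. Conditioning on $N$ loses at most $H(N)=o(\tau)$.

Given $N=M\ge\rho\tau$, the input meets the deadline $M/\rho$ and carries at most $M(C_q(\rho)+o(1))$ nats. The event $N<\rho\tau$ has vanishing probability, and on it Theorem 5 bounds the information by $O(\tau)$. So $\bar\rho\,C_q(\rho)$ is at least the right side of (19). Let $\rho\to0$ and then $L\to\infty$. ∎

### B. With Feedback

For $0<\epsilon<1$, put $1/\nu=1/\epsilon+e^{a_F}-1$ and $p=\nu e^{a_F}$. At the start, and whenever the channel empties, the transmitter waits $a_F$ plus an exponential time of mean $1/\epsilon$. It then acts as follows.

- With probability $1-p$, or if only one token is left, it launches one token.
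- Otherwise it waits a further time, which is zero or unit exponential with equal probability, and launches two tokens.

The message $W$ is the sequence of these random choices. In both cases, the time from the end of the first wait to the next capture is unit exponential. This is the decomposition of the exponential law used by Anantharam and Verdú [3].

Call a gap between captures *long* if it begins with an empty channel. A long gap has density

$$f_1(y)=\frac\epsilon{1-\epsilon}\big(e^{-\epsilon(y-a_F)}-e^{-(y-a_F)}\big),\qquad y>a_F .$$

Independently of its length, it is followed with probability $p$ by a *short* gap, which is unit exponential. A short gap is always followed by a long one.

The gap after a long gap thus has density $f=pe^{-y}+(1-p)f_1$. This equals $\nu e^{a_F-y}$ for $y\le a_F$ and $\nu e^{-\epsilon(y-a_F)}$ afterward. The differential entropies satisfy

$$h(f)=1-\log\nu-pa_F,\qquad h(f_1)\ge1-\log\epsilon,$$

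the second because adding an independent variable cannot reduce entropy.

We bound $h(\vec{\mathbf S})$ from below by also conditioning each gap on the type of the preceding gap. By (1), $h(\vec{\mathbf S}\mid W)$ is $M$ minus $\log2$ times the mean number of pairs. As $M\to\infty$, the information per token is therefore at least

$$\frac{h(f)+p\,h(f_1)+p\log2}{1+p}-1\ge\log\frac1\epsilon .$$

The last step uses $\log(\epsilon/\nu)\ge1-\nu/\epsilon=p(1-e^{-a_F})=p(a_F-\log2)$. The mean time per token tends to

$$1+\frac{1/\epsilon+a_F}{1+p}=\frac1\epsilon-c_F+O(\epsilon). \tag{20}$$

**Theorem 7: A Low-Load Lower Bound on $C_q^F$.** *As $\rho\to0$,*

$$C_q^F(\rho)\ge\log\big(1/\rho+c_F-O(\rho)\big).$$

**Proof:** Take $1/\epsilon=1/\rho+c_F-B\rho$ with $B$ a large constant. Then (20) is below $1/\rho$ for small $\rho$, so the mean deadline holds for large $M$. ∎

### C. The Best Constants

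The upper and lower bounds together give the main theorem.

**Theorem 8: The Sharp Bound on the Capacity per Token.** *For exponential first-passage and every load $\rho>0$,*

$$C_q(\rho)\le\log\Big(\frac1\rho+c_*\Big),\qquad C_q^F(\rho)\le\log\Big(\frac1\rho+c_F\Big),$$

*where $c_*=1.7888\ldots$ and $c_F=1.8498\ldots$ are defined by (4) and (6), and $C_q^F$ is the feedback capacity under the mean deadline. As $\rho\to0$,*

$$C_q(\rho)=\log\frac1\rho+c_*\rho+o(\rho),\qquad C_q^F(\rho)=\log\frac1\rho+c_F\rho+O(\rho^2).$$

*Hence neither constant can be lowered, and $C_q^F(\rho)>C_q(\rho)$ for all sufficiently small $\rho$.*

**Proof:** Let $M\to\infty$ in Theorem 5 and compare with Theorems 6 and 7. ∎

## VIII. Discussion & Conclusion

For exponential first-passage, we have reduced the constant in the Rose–Mian bound from 4 to its optimal value and closed the gap between the capacity bounds at order $\rho$. The value $c_*$ is set by two tokens alone. Section V shows that larger clusters never require a larger constant.

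The scheme of Theorem 6 shows how to improve on independent launch times at low load. Nearby tokens should be launched simultaneously or at least $a\approx2.9$ mean passage times apart. This raises the coefficient of $\rho$ from $\log2$ to $c_*$.

Feedback does not increase the capacity of the single-server exponential queue [3], though it does for certain other service laws [10], [11]. The token channel is an infinite-server queue, and here feedback helps at low load even with exponential delays. Theorem 3 locates the difference. In the pair mode, a launch may lower the potential at some ages, and only a transmitter that sees the captures can choose those ages.

The upper bounds hold at all loads, but we have shown them to be tight only as $\rho\to0$. We have not determined the capacity at a fixed positive load or treated other first-passage laws.
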